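\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\N{{\mathcal N}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\la{\lambda}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Chebyshev Greedy Algorithm without a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev Greedy Algorithm for convex optimization uses only the derivative of the objective. We ask what becomes of its Lebesgue-type inequality when the derivative is replaced by a monotone map with the same smoothness and growth. For cocoercive maps the inequality survives, but the number of iterations needed for sparsity $K$ becomes exponential in a power of $K$. For Lipschitz maps the algorithm can miss a $1$-sparse solution forever. For both classes we find the exact order of the logarithm of the number of iterations under uniform monotonicity of each order $p>2$.
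\end{abstract}

\section{Introduction}

This paper is about sparse approximate solutions of an equation
$$
F(x)=0,
$$
where $F$ is a monotone map from a real Banach space $X$ to its dual. Minimization of a smooth convex function $E$ is the case $F=E'$. Saddle point problems and non-self-adjoint elliptic problems lead to maps that are not derivatives. We ask whether the Lebesgue-type inequality proved by Temlyakov \cite{T} for convex optimization depends on the existence of the potential $E$.

Fix a symmetric dictionary $\D=\{\pm g_i\}$, so that $\|g_i\|\le1$ and the $g_i$ span a dense subspace of $X$. Linear combinations of at most $K$ of the $g_i$ are called $K$-sparse, and $\sigma_K(f,\D)$ is the distance from $f$ to the set of such elements. The closed convex hull of $\D$ is denoted by $A_1(\D)$. Throughout, $f_0$ satisfies $F(f_0)=0$.

{\bf Weak Chebyshev Greedy Algorithm for equations (WCGA(eq)).} Fix $t\in(0,1]$ and start from $G_0:=0$. Iteration $m\ge1$ has two steps.

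(1) Choose $\ff_m\in\D$ with
$$
\<-F(G_{m-1}),\ff_m\>\ge t\sup_{g\in\D}\<-F(G_{m-1}),g\>.
$$

(2) Put $\Phi_m:=\spn\{\ff_j\}_{j=1}^m$ and choose $G_m\in\Phi_m$ with
$$
\<F(G_m),\phi\>=0\quad\text{for all }\phi\in\Phi_m.
$$

For $F=E'$, step (2) minimizes $E$ over $\Phi_m$, and we obtain the algorithm WCGA(co) of \cite{Tco}. It was analyzed in \cite{T} under the following assumptions, with $E$ convex and Fr\'echet differentiable and the set $D:=\{x:E(x)\le E(0)\}$ bounded.

{\bf E1.} $E(x+y)+E(x-y)-2E(x)\le2\gamma\|y\|^2$ for $x\in D$, $y\in X$.

{\bf E2.} $E(x)-E(f_0)\ge\beta\|x-f_0\|^2$ for $S$-sparse $x$.

{\bf A.} An element $f=\sum_{i\in T}\alpha_ig_i$ has this property, with parameters $S$, $V\ge1$ and $r>0$, if
$$
\sum_{i\in A}|\alpha_i|\le V|A|^r\Big\|\sum_{i\in A}\alpha_ig_i-\sum_{i\in\Lambda}c_ig_i\Big\|
$$
for all $c_i\in\R$ whenever $A\subset T$, $A\cap\Lambda=\emptyset$ and $|A|+|\Lambda|\le S$.

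\begin{Theorem}[\cite{T}]\label{T1}
Assume {\bf E1} and {\bf E2}. Let $f^\e$ be $K$-sparse, have property {\bf A}, and satisfy $\|f_0-f^\e\|\le\e$. If $K+m\le S$, then the WCGA(co) gives
$$
E(G_m)-E(f_0)\le\max\Big((E(0)-E(f_0))e^{-c_1m/K^{2r}},\frac{8\gamma^2}{\beta}\e^2\Big)+2\gamma\e^2
$$
with $c_1=\beta t^2/(64\gamma V^2)$.
\end{Theorem}

Thus about $K^{2r}$ iterations reduce the error by a fixed factor. Like the algorithm, the assumptions can be written in terms of $F$ alone. Put
$$
[x,y]:=\<F(x)-F(y),x-y\>.
$$
In the following conditions $0<\beta\le\gamma$, and each of $x,y$ is either $S$-sparse or equal to $f_0$.

{\bf F1(L). Lipschitz monotonicity.} $[x,y]\ge0$ and $\|F(x)-F(y)\|\le\gamma\|x-y\|$.

{\bf F1(C). Cocoercivity.} $\|F(x)-F(y)\|^2\le\gamma[x,y]$.

{\bf F2. Growth at the solution.} $[x,f_0]\ge\beta\|x-f_0\|^2$.

Suppose that $F=E'$ with $E$ convex, and that all conditions are imposed on the whole of $X$. Then, up to the values of the constants, {\bf E2} is equivalent to {\bf F2}, and {\bf E1} is equivalent to each of {\bf F1(L)} and {\bf F1(C)} by the Baillon--Haddad theorem \cite{BH}. For general $F$, condition {\bf F1(C)} implies {\bf F1(L)} but not conversely. Under {\bf F1(L)} and {\bf F2}, step (2) is solvable for $m\le S$ by Brouwer's theorem, because $\<F(x),x\>>0$ for large $x\in\Phi_m$.

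A feature of {\bf E2} and {\bf F2} is that they compare $x$ only with the solution. We also consider a scale of conditions that joins {\bf F2} to strong monotonicity.

{\bf F2$(p)$. Uniform monotonicity of order $p\in[2,\infty)$.} For $x\ne y$,
$$
[x,y]\ge\beta\|x-y\|^p\max(\|x-f_0\|,\|y-f_0\|)^{2-p}.
$$

Taking $y=f_0$ gives {\bf F2}, and we let {\bf F2$(\infty)$} mean {\bf F2}. The model example is the derivative of $\|x-f_0\|^2$ in $L_p$, for which the algorithm is the Weak Chebyshev Greedy Algorithm of approximation theory. This derivative satisfies {\bf F1(C)} and {\bf F2$(p)$}.

We treat two cases and attach an exponent $s$ to each.
\begin{center}
\begin{tabular}{llll}
{\bf Case C:}& {\bf F1(C)} and {\bf F2$(p)$},& $2<p\le\infty$,& $s:=1-2/p$;\\[3pt]
{\bf Case L:}& {\bf F1(L)} and {\bf F2$(p)$},& $2<p<\infty$,& $s:=p-2$.
\end{tabular}
\end{center}
For the upper bound we assume that there is $h\ge1$ such that all finite sequences $x_j\in X$, $x_i^*\in X^*$ satisfy
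\begin{equation}\label{H}
\Big|\sum_{i\ne j}\frac{\<x_i^*,x_j\>}{i-j}\Big|\le h\Big(\sum_i\|x_i^*\|^2\Big)^{1/2}\Big(\sum_j\|x_j\|^2\Big)^{1/2}.
\end{equation}
In a Hilbert space this is Hilbert's inequality, with $h=\pi$. It holds in every UMD space, in particular in $L_q$, $1<q<\infty$ (see \cite{BGM}). Write $\kappa:=\gamma/\beta$. The next three theorems are our main results.

\begin{Theorem}\label{T2}
Let $X$ satisfy (\ref{H}). In each of Cases C and L there is $C=C(p,\kappa,h)$ such that the following holds for the WCGA(eq).

{\rm(a)} Let $f^\e$ be $K$-sparse, have property {\bf A}, and satisfy $\|f_0-f^\e\|\le\e$. Then
$$
\|f_0-G_m\|\le2\kappa^2\e\qquad\text{if}\quad K\exp\big(C(VK^r/t)^s\big)\le m\le S-K.
$$

{\rm(b)} For any dictionary, if $f_0\in A_1(\D)$ and $1\le m\le S$, then
$$
\|f_0-G_m\|\le Ct^{-1}(\ln(m+1))^{-1/s}.
$$
\end{Theorem}

If every $K$-sparse element has property {\bf A}, then (a) is the Lebesgue-type inequality $\|f_0-G_m\|\le2\kappa^2\sigma_K(f_0,\D)$. The exponential number of iterations is necessary, even for arbitrarily small perturbations of a problem covered by Theorem \ref{T1}.

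\begin{Theorem}\label{T3}
Fix Case C or Case L, an admissible $p$, and numbers $r\in[1/2,1]$, $\eta\in(0,1]$. There is $c=c(p,\eta)>0$ such that for all large $K$ one can find
\begin{itemize}
\item a dictionary $\D=\{\pm g_i\}$ in a Hilbert space $H$, with $\{g_i\}$ an orthonormal basis if $r=1/2$;
\item a $K$-sparse unit vector $f_0$ having property {\bf A} with this $r$, with $V=\sqrt2$ and with every $S$;
\item a convex function $E$ satisfying {\bf E1} and {\bf E2}, and a monotone $\eta$-Lipschitz map $B$ with $B(f_0)=0$,
\end{itemize}
for which $F:=E'+B$ satisfies the conditions of the chosen case on all of $H$, and every realization of the WCGA(eq) with $t=1$ has
$$
\|f_0-G_m\|\ge1\qquad\text{for all }m\le\exp(cK^{rs}).
$$
The constants $\beta,\gamma$ for $E$ and for $F$ depend only on $p$.
\end{Theorem}

The remaining endpoint, Case L with $p=\infty$, admits no bound at all.

\begin{Theorem}\label{T4}
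There are an orthonormal basis of a Hilbert space $H$ and a map $F$ satisfying {\bf F1(L)} and {\bf F2} on $H$ such that $f_0$ is a basis vector, and the WCGA(eq) with $t=1$ has a unique realization, for which $\|f_0-G_m\|\ge1$ for all $m$.
\end{Theorem}

Let us apply these results to an orthonormal basis and a $K$-sparse $f_0$, with {\bf F2} as the only growth condition. To halve the error, $O(K)$ iterations suffice if $F$ is the derivative of a convex function satisfying {\bf E1}. If $F$ is only cocoercive, the worst case lies between $e^{c\sqrt K}$ and $e^{C\sqrt K}$. If $F$ is only monotone and Lipschitz, the worst case is infinite.

The rate in Theorem \ref{T2}(b) is also sharp. Take $r=1/2$ in Theorem \ref{T3} and replace $F(x)$ by $K^{-1/2}F(K^{1/2}x)$, which preserves all the conditions. The new solution lies in $A_1(\D)$, and the error is at least $K^{-1/2}$ as long as $\ln m\le cK^{s/2}$.

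Earlier rates and Lebesgue-type inequalities for the Chebyshev algorithm, such as those in \cite{Z}, \cite{T144}, \cite{NP} and \cite{DGHKT}, rest on the decrease of a norm or an energy at each iteration. Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} showed that a different greedy method, which adds rank-one corrections, can stall on a linear problem with an arbitrarily small antisymmetric part.

The closest positive results that we know come from adaptive finite elements. Feischl \cite{Fe} proved that nested Galerkin solutions of inf-sup stable linear problems satisfy
\begin{equation}\label{QO}
\sum_{m=1}^N\|G_m-G_{m-1}\|^2\le CN^{1-\delta}\|f_0-G_0\|^2
\end{equation}
with some $\delta>0$; see also \cite{Ga}. Feischl and Niederkofler \cite{FN} extended (\ref{QO}) to a class of nonlinear problems that includes Lipschitz strongly monotone ones. This is the case $p=2$, in which the proof of Theorem \ref{T2} gives a number of iterations polynomial in $K$. For $p>2$ there is no uniform estimate (\ref{QO}), since the examples of Theorem \ref{T3} make exponentially many steps of length at least $cK^{-r}$.

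Our substitute for the energy is the triangular shape of the matrix $\<F(G_i),G_j\>$. Such triangular systems go back to James \cite{J}. The use of Hilbert's inequality against triangular matrices comes from Kwapie\'n and Pe\l czy\'nski \cite{KP}. The lower bounds use the classical square root of the summation matrix (see \cite{Be}), and the extension of finite data to a cocoercive map by Kirszbraun's theorem, as in \cite{RTBG}. We do not know whether (\ref{H}) can be omitted from Theorem \ref{T2}.

\section{Proofs}

Set $\Phi_0:=\{0\}$ and
$$
d_n:=\dist(f_0,\Phi_n),\qquad\delta_n:=\sup_{g\in\D}\<-F(G_n),g\>.
$$
The sequence $d_n$ is nonincreasing. We begin with two simple facts, the first of which is C\'ea's lemma.

\begin{Lemma}\label{L1}
Assume {\bf F1(L)} and {\bf F2}. For $n\le S$ and $i<j\le S$,
$$
d_n\le\|f_0-G_n\|\le\kappa d_n,\qquad\|F(G_i)-F(G_j)\|\ge t\delta_i.
$$
\end{Lemma}
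\begin{proof}
For every $\phi\in\Phi_n$,
\begin{equation}\label{cea}
\beta\|f_0-G_n\|^2\le\<-F(G_n),f_0-\phi\>\le\gamma\|f_0-G_n\|\,\|f_0-\phi\|.
\end{equation}
This gives the first claim. Since $\ff_{i+1}\in\Phi_j$, we have $\<F(G_j)-F(G_i),\ff_{i+1}\>\ge t\delta_i$, which gives the second.
\end{proof}

The next lemma limits the length of a triangular system.

\begin{Lemma}\label{L2}
Let $X$ satisfy (\ref{H}). Let $x_1,\dots,x_N\in X$ and $x_1^*,\dots,x_N^*\in X^*$ satisfy $\<x_i^*,x_j\>=0$ for $j\le i$, and put $c_{ij}:=-\<x_i^*,x_j\>$. Suppose that for all $i<j$
$$
\la\le c_{ij}\le1,\qquad\|x_i^*-x_j^*\|\le Mc_{ij}^a,\qquad\|x_i-x_j\|\le Mc_{ij}^b,
$$
where $\la\in(0,1]$, $M\ge1$ and $a,b\in[0,1/2]$. If $\nu:=a+b<1$, then
$$
\ln N\le C(\nu)hM^2\la^{\nu-1}.
$$
If $\nu=1$, then $\ln N\le ChM^2\ln(2/\la)$.
\end{Lemma}
\begin{proof}
Let $n:=\lfloor\log_3N\rfloor$. For an interval of integers $I\subset[1,N]$ put
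$$
Y(I):=\frac1{|I|}\sum_{i,j\in I,\ i<j}\frac{c_{ij}}{j-i}.
$$
If $|I|=3l$, split $I$ into consecutive intervals $I_1,I_2,I_3$ of length $l$ and put
$$
Z(I):=\frac1{l^2}\Big(\sum_{I_1\times I_2}c_{ij}+\sum_{I_2\times I_3}c_{ij}\Big)\in[\la,2].
$$
Let $Y_k$ and $Z_k$ be the minima of these quantities over intervals of length $3^k$; in particular $Y_0=0$. In the sums defining $Z(I)$ we have $j-i<2l$. Therefore
$$
Y(I)\ge\tfrac13\big(Y(I_1)+Y(I_2)+Y(I_3)\big)+\tfrac16Z(I),
$$
and so $Y_k\ge(Z_1+\dots+Z_k)/6$.

Next choose $i'\in I_1$ and $j'\in I_3$ such that
$$
\frac1l\sum_{j\in I_2}c_{i'j}\le Z(I),\qquad\frac1l\sum_{i\in I_2}c_{ij'}\le Z(I).
$$
For $i,j\in I_2$, triangularity gives $\<x_i^*-x_{j'}^*,x_j-x_{i'}\>=\<x_i^*,x_j\>$. Apply (\ref{H}) to these differences, and then Jensen's inequality:
$$
Y(I_2)\le hM^2\Big(\frac1l\sum_{i\in I_2}c_{ij'}^{2a}\Big)^{1/2}\Big(\frac1l\sum_{j\in I_2}c_{i'j}^{2b}\Big)^{1/2}\le hM^2Z(I)^\nu.
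$$
Hence $Y_{k-1}\le hM^2Z_k^\nu$. Since also $Z_k\le2Z_k^\nu$, we obtain
\begin{equation}\label{Z}
Z_1+\dots+Z_k\le8hM^2Z_k^\nu,\qquad1\le k\le n.
\end{equation}
Given $w>0$, apply (\ref{Z}) to the last $k$ with $w\le Z_k<2w$, if there is one. It shows that there are at most $16hM^2w^{\nu-1}$ such indices $k$. Consequently
$$
n\le16hM^2\sum_{j\ge0:\ 2^j\la\le2}(2^j\la)^{\nu-1},
$$
and both claims follow from $N<3^{n+1}$.
\end{proof}

\begin{Lemma}\label{L3}
Assume (\ref{H}) and Case C or L. Let $d>0$ and $\omega\in(0,1]$. The number of indices $n\le S$ with $d\le d_n<2d$ and $\delta_n\ge\gamma\omega d_n$ is at most $\exp(C(t\omega)^{-s})$, where $C=C(p,\kappa,h)$.
\end{Lemma}
\begin{proof}
For these indices $\|f_0-G_n\|\le\rho:=2\kappa d$. Put
$$
x_n:=G_n/(2\rho),\qquad x_n^*:=F(G_n)/(2\gamma\rho).
$$
By step (2) this system is triangular, and $c_{ij}=[G_i,G_j]/(4\gamma\rho^2)$ for $i<j$. Lemma \ref{L1} and {\bf F1(L)} give
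$$
\theta:=\frac{t\omega}{4\kappa}\le\|x_i^*-x_j^*\|\le\|x_i-x_j\|\le1.
$$
In particular $c_{ij}\le1$. If $p<\infty$, then {\bf F2$(p)$} gives $\|x_i-x_j\|^p\le\kappa c_{ij}$. Thus in Lemma \ref{L2} we may take $M=\kappa$ and $b=1/p$, and this is also true for $p=\infty$.

In Case C we have $\|x_i^*-x_j^*\|^2\le c_{ij}$, so we take $a=1/2$ and $\la=\theta^2$. In Case L we take $a=1/p$ and $\la=\theta^p/\kappa$. In both cases $\nu<1$ and $\la^{\nu-1}\le\kappa\theta^{-s}$.
\end{proof}

{\it Proof of Theorem \ref{T2}.} (a) Suppose that $K+m\le S$ and $\|f_0-G_m\|>2\kappa^2\e$. Then $d_n>2\kappa\e$ for all $n\le m$. Write $f^\e=\sum_{i\in T}\alpha_ig_i$, $|T|\le K$. Let $\Gamma_n$ consist of those $i\in T$ for which neither $g_i$ nor $-g_i$ is chosen in the first $n$ iterations, and put $b_n:=\sum_{i\in\Gamma_n}|\alpha_i|$. By (\ref{cea}) and step (2),
$$
\beta\|f_0-G_n\|^2\le\<-F(G_n),f_0\>\le\gamma\e\|f_0-G_n\|+\delta_nb_n,
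$$
whence $\delta_nb_n\ge\frac\beta2\|f_0-G_n\|^2$. Property {\bf A} gives
$$
b_n\le VK^r\|f^\e-G_n\|\le2VK^r\|f_0-G_n\|.
$$
Also $d_n\le\e+b_n$. With $\omega:=(4\kappa VK^r)^{-1}$, these inequalities yield
$$
\delta_n\ge\gamma\omega d_n,\qquad2\omega b_n\le d_n\le2b_n\qquad(0\le n\le m).
$$
The sets $\Gamma_n$ are nonempty and nested, so $b_n$ takes at most $K$ values. Hence $d_0,\dots,d_m$ are covered by at most $K(1+\log_2(1/\omega))$ intervals of the form $[d,2d)$. By Lemma \ref{L3},
$$
m+1\le K(1+\log_2(1/\omega))\exp(C(t\omega)^{-s})\le K\exp\big(C'(VK^r/t)^s\big).
$$
This proves (a).

(b) We may assume $d_m>0$. Now $d_0\le1$, and (\ref{cea}) gives $\beta d_n^2\le\<-F(G_n),f_0\>\le\delta_n$. Thus $\delta_n\ge\gamma\omega d_n$ for $n\le m$, with $\omega:=d_m/\kappa$. As above,
$$
m+1\le(1+\log_2(1/d_m))\exp(C(t\omega)^{-s})\le\exp\big(C'(td_m)^{-s}\big).
$$
It remains to use $\|f_0-G_m\|\le\kappa d_m$. \qed

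\medskip
We turn to the lower bounds. Let $W:=\ell_2$ with its standard basis $e_1,e_2,\dots$, and let
$$
H:=\R^K\oplus W,\qquad f_0:=u:=K^{-1/2}(1,\dots,1)\in\R^K.
$$
Write each $x\in H$ as $\xi u+x^\perp$ with $x^\perp\perp u$. If $u_1,\dots,u_K$ is the standard basis of $\R^K$, put
$$
g_i:=K^{-r}u+u_i^\perp,\qquad\D:=\{\pm g_1,\dots,\pm g_K,\pm e_1,\pm e_2,\dots\}.
$$
Then $\|g_i\|^2=K^{-2r}+1-1/K\le1$ and $u=K^{r-1}\sum_ig_i$. For $r=1/2$ we have $g_i=u_i$. If $\bar c$ is the mean of $c_1,\dots,c_K$, then
$$
\Big\|\sum_ic_ig_i\Big\|^2=K^{2-2r}\bar c^{\,2}+\sum_i(c_i-\bar c)^2.
$$
Therefore, for $A\subset\{1,\dots,K\}$,
$$
\sum_{i\in A}|c_i|\le|A|\,|\bar c|+|A|^{1/2}\Big(\sum_i(c_i-\bar c)^2\Big)^{1/2}\le\sqrt2\,|A|^r\Big\|\sum_ic_ig_i\Big\|.
$$
So $f_0$ has property {\bf A} as claimed. We will make the algorithm choose $e_1,e_2,\dots$ in turn. As long as it does so, $G_m\in W$ and $\|f_0-G_m\|\ge1$.

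\begin{Lemma}\label{L4}
For $2<p\le\infty$ there is a convex function $E$ on $H$ with minimum at $u$ such that $E$ satisfies {\bf E1}, {\bf E2} and $E'$ satisfies {\bf F1(C)}, {\bf F2$(p)$} on all of $H$, with constants depending only on $p$. Moreover, for $x\in W$ with $\|x\|\le1$,
$$
\|E'(x)+u\|\le2\|x\|^{p-1}\quad(p<\infty),\qquad E'(x)=-u\quad(p=\infty).
$$
\end{Lemma}
\begin{proof}
We take $E(x):=\psi(x-u)$. For $p<\infty$ let
$$
\psi(x):=\tfrac12|x|^2,\qquad|x|:=(|\xi|^p+\|x^\perp\|^p)^{1/p}.
$$
Since $\|x\|/\sqrt2\le|x|\le\|x\|$, condition {\bf E2} holds. Gaussian variables embed $(H,|\cdot|)$ isometrically in $L_p$. Hence (see \cite{BCL})
$$
|x+y|^2+|x-y|^2\le2|x|^2+2(p-1)|y|^2,
$$
which gives {\bf E1} and therefore {\bf F1(C)}.

Let $|x|=|y|=1$ and $0\le\la\le1$. Both $\<\psi'(x),y\>$ and $\<\psi'(y),x\>$ are at most $|x+y|-1$. Thus
$$
\<\psi'(x)-\psi'(\la y),x-\la y\>\ge(1-\la)^2+2\la(2-|x+y|).
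$$
By Clarkson's inequality $2-|x+y|\ge c(p)|x-y|^p$. Since $|x-\la y|\le1-\la+\la|x-y|$, the right side above is at least $c'(p)|x-\la y|^p$. By homogeneity this gives {\bf F2$(p)$}. The last claim follows from the formula
$$
E'(x)=(1+\|x\|^p)^{2/p-1}(\|x\|^{p-2}x-u),\qquad x\in W.
$$

For $p=\infty$ let $\mathcal C:=\{x:\|x^\perp\|\le-\xi\}$ and
$$
\psi(x):=\tfrac12\xi^2+\tfrac12\dist(x,\mathcal C)^2.
$$
This function is convex. Its gradient is $2$-Lipschitz and equals $\xi u$ on $\mathcal C$. The function $\|x^\perp\|+\xi$ is $\sqrt2$-Lipschitz and nonpositive on $\mathcal C$. Hence $\|x^\perp\|\le|\xi|+\sqrt2\dist(x,\mathcal C)$, and so $\|x\|^2\le8\psi(x)$. All the claims follow.
\end{proof}

The next lemma turns suitable finite data into a run of the algorithm.

\begin{Lemma}\label{L5}
Let $\sigma,\mu,\eta\in(0,1]$, let $x_m,y_m\in W$ for $0\le m\le N$, and let $\Psi:W\to W$ be monotone and $1$-Lipschitz. If $p=\infty$, let $\Psi=0$. Assume the following.

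{\rm(i)} $x_m\in\spn\{e_j\}_{j\le m}$ (so $x_0=0$), $\|x_m\|\le1$ and $\|y_0\|\le1$.

{\rm(ii)} The first $m$ coordinates of $y_m$ vanish. Coordinate $m+1$ is at least $\sigma$ and exceeds the modulus of every other coordinate.

{\rm(iii)} The vectors $z_m:=-y_m-\Psi(x_m)$ satisfy
$$
\<z_m-z_n,x_m-x_n\>\ge\max(\mu,\|z_m-z_n\|^2),\qquad m\ne n.
$$

{\rm(iv)} $\eta R\sigma>2K^{-r}$, where $R:=\frac1{12}(\eta\mu/16)^{1/(p-2)}$ (so $R=\frac1{12}$ if $p=\infty$).

Then there is a monotone $5\eta$-Lipschitz map $B$ on $H$ with $B(u)=0$ such that, for $F=E'+B$, every realization of the WCGA(eq) with $t=1$ has $\ff_m=e_m$ for $m\le N$. If $\Psi=0$, then $B$ satisfies {\bf F1(C)} with constant $4\eta$.
\end{Lemma}
\begin{proof}
Subtracting a constant from $\Psi$, we may assume $\Psi(0)=0$. By (iii), $\|z_m-z_0\|\le1$, and so $\|z_m\|\le2$. By Lemma \ref{L4}, the vectors
$$
\chi_m:=(E'(Rx_m)+u)/(\eta R)
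$$
have norm at most $\mu/8$. The points $x_m$ are distinct by (iii). Define
$$
B_0(Rx_m):=R(z_m-\chi_m)-u,\qquad B_0(u):=0.
$$
We claim that on this finite set
\begin{equation}\label{coco}
\|B_0(x)-B_0(y)\|^2\le4\<B_0(x)-B_0(y),x-y\>.
\end{equation}
For the pair $Rx_m,Rx_n$ let $c:=\<z_m-z_n,x_m-x_n\>\ge\mu$. The inner product in (\ref{coco}) is at least $R^2(c-\mu/2)\ge R^2c/2$, and the left side is at most $R^2(\sqrt c+\mu/4)^2\le2R^2c$. For the pair $Rx_m,u$ we use $\|R(z_m-\chi_m)\|\le1/4$. The inner product is at least $1-(1+R)/4\ge1/2$, and the left side is at most $(5/4)^2\le2$. This proves (\ref{coco}).

Inequality (\ref{coco}) says exactly that $x\mapsto x-B_0(x)/2$ is $1$-Lipschitz. By Kirszbraun's theorem \cite{Ki}, a $1$-Lipschitz map from a subset of $H$ into $H$ has a $1$-Lipschitz extension to $H$. Thus $B_0$ extends to $H$ with (\ref{coco}) preserved. Let $P_W$ be the orthogonal projection onto $W$ and put
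$$
B(x):=\eta B_0(x)+\eta R\,\Psi(P_Wx/R).
$$
This map has the stated monotonicity, Lipschitz and cocoercivity properties, and $B(u)=0$. By construction,
\begin{equation}\label{run}
-F(Rx_m)=(1+\eta)u+\eta Ry_m.
\end{equation}

Suppose that $\Phi_m=\spn\{e_j\}_{j\le m}$. By (\ref{run}), the point $Rx_m$ solves step (2). Any solution $G_m$ satisfies $[G_m,Rx_m]=0$. For $p<\infty$, {\bf F2$(p)$} gives $G_m=Rx_m$. For $p=\infty$, the map $F$ is a sum of cocoercive maps and hence cocoercive, so $F(G_m)=F(Rx_m)$. The functional (\ref{run}) takes the value $(1+\eta)K^{-r}$ on each $g_i$. By (ii) and (iv), its only maximizer in $\D$ is $e_{m+1}$. Induction completes the proof.
\end{proof}

We now prepare the data. Define $a_k$ by $(1-\zeta)^{-1/2}=\sum_{k\ge0}a_k\zeta^k$. Then $a_0=1$ and $a_k/a_{k-1}=1-1/(2k)$. Hence the $a_k$ are positive and decreasing, and
\begin{equation}\label{ak}
a_1=\tfrac12,\qquad a_k^2\le\frac1{k+1},\qquad\sum_{i=0}^ka_ia_{k-i}=1.
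\end{equation}
Given $N\ge1$, put $J:=1+\ln(2N)$ and, for $0\le k\le N$,
$$
v_k:=\sum_{j=1}^k(a_{k-j}+a_{j-1})e_j,\qquad w_k:=\sum_{j=k+1}^{2N}a_{j-k-1}e_j.
$$
We have $\|v_k\|\le2\sqrt J$, $\|v_k\|_\infty\le2$ and $\|w_k\|\le\sqrt J$.

\begin{Lemma}\label{L6}
There is a skew-symmetric operator $\Omega$ on $W$ with $\|\Omega\|\le1$ such that for $0\le k<l\le N$
$$
\<w_k,v_l\>\ge1,\qquad\|\Omega(v_l-v_k)+w_l-w_k\|^2\le6\<w_k,v_l\>.
$$
\end{Lemma}
\begin{proof}
Put $L:=\sum_{k\le i<l}a_i^2$. From (\ref{ak}) and $a_{j-k-1}\ge a_{j-1}$ we get $\<w_k,v_l\>\ge1+L$.

Set $a_i:=0$ for $i<0$, and consider the two-sided sequences $\bar v_k:=(a_{k-j})_{j\in\mathbb Z}$ and $\bar w_k:=(a_{j-k-1})_{j\in\mathbb Z}$. Identify $e_j$ with the function $\zeta^j$ on the unit circle. Then
$$
\bar v_k-\bar v_{k-1}=\zeta^k(1-\bar\zeta)^{1/2},\qquad\bar w_{k-1}-\bar w_k=\zeta^k(1-\zeta)^{1/2}.
$$
Multiplication by $(1-\zeta)/|1-\zeta|$ is a real operator $\mathcal M$ on $\ell_2(\mathbb Z)$, and it maps $v:=\bar v_l-\bar v_k$ to $\bar w_k-\bar w_l$. Its symmetric part $\mathcal M_0$ satisfies $0\le\mathcal M_0\le I$, and its skew-symmetric part $\mathcal M_1$ has norm at most one. Therefore
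\begin{equation}\label{skew}
\|\mathcal M_1v+\bar w_l-\bar w_k\|^2=\|\mathcal M_0v\|^2\le\<\mathcal Mv,v\>=\sum_{k<j\le l}a_{j-k-1}a_{l-j}=1.
\end{equation}

It remains to compare the two-sided sequences with the finite ones. For $0\le n<n'$,
$$
\sum_{i\ge0}(a_{n+i}-a_{n'+i})^2\le\sum_{i\ge0}(a_{n+i}^2-a_{n'+i}^2)=\sum_{n\le i<n'}a_i^2.
$$
With $(n,n')=(k,l)$, this shows that the coordinates $j\le0$ contribute at most $L$ to $\|v_l-v_k-v\|^2$. The coordinates $j\ge1$ contribute exactly $L$. With $(n,n')=(2N-l,2N-k)$, it shows that $w_l-w_k$ is within distance one of $\bar w_l-\bar w_k$. Let $\Omega$ be the compression of $\mathcal M_1$ to $W$. By (\ref{skew}),
$$
\|\Omega(v_l-v_k)+w_l-w_k\|^2\le(2+\sqrt{2L})^2\le6(1+L).\qedhere
$$
\end{proof}

The last ingredient is a nonlinear monotone map that shifts the basis vectors. For $x=\sum_j\xi_je_j\in W$ define
$$
\N(x)_j:=\min(\xi_j,\xi_{j+1})-(\xi_{j-1}-\xi_j)_+,
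$$
where the second term is omitted for $j=1$. Put $\hat e_0:=-e_1$ and $\hat e_m:=e_m$ for $m\ge1$.

\begin{Lemma}\label{L7}
The map $\N$ is monotone, and it is $4$-Lipschitz in each of the norms of $\ell_1$, $\ell_2$ and $\ell_\infty$. Moreover, $\N(\hat e_m)=-e_{m+1}$ for all $m\ge0$.
\end{Lemma}
\begin{proof}
The map $\N$ is the sum, over pairs of consecutive coordinates, of copies of the continuous planar map
$$
(\xi,\xi')\mapsto\big(\min(\xi,\xi'),\,-(\xi-\xi')_+\big).
$$
This map equals $(\xi,0)$ for $\xi\le\xi'$ and $(\xi',\xi'-\xi)$ for $\xi\ge\xi'$. The quadratic forms of these two linear pieces are $\xi^2$ and $(\xi')^2$, so the planar map is monotone. The other claims are immediate from the definition.
\end{proof}

{\it Proof of Theorem \ref{T3}.} For each $N$ we construct data satisfying (i)--(iii) of Lemma \ref{L5} with
\begin{equation}\label{goal}
R\sigma\ge c(p,\eta)J^{-1/s},
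\end{equation}
and with $\Psi=0$ in Case C. Then (iv) holds for $N=\lfloor\exp(cK^{rs})\rfloor$ if $c$ is small and $K$ is large. Adding the monotone map $B$ to $E'$ preserves {\bf F2$(p)$}, while Lipschitz constants and cocoercivity constants add. So the theorem follows on replacing $\eta$ by $\eta/5$.

{\bf Case C.} Take $\Psi:=0$, $\sigma:=1/(16J)$, $\mu:=8\sigma^2$ and
$$
x_m:=\frac{v_m}{2\sqrt J},\qquad y_m:=\sigma\Big(e_{m+1}+\frac{w_m}{\sqrt J}\Big).
$$
Conditions (i) and (ii) are clear. All coordinates are nonnegative and $\|y_m\|\le2\sigma$, so $\|z_m-z_n\|^2\le8\sigma^2=\mu$. For $m<n$, Lemma \ref{L6} gives
$$
\<z_m-z_n,x_m-x_n\>=\<y_m,x_n\>\ge\sigma/(2J)=\mu.
$$
This is (iii). The product $R\sigma$ is a constant multiple of $J^{-1-2/(p-2)}=J^{-1/s}$, which is (\ref{goal}).

{\bf Case L.} Here we need $\sigma$ of order $1$ and $\mu$ of order $1/J$. We spread $v_k$ and $w_k$ over blocks of coordinates. The operator $\Omega$ will act on block averages, and $\N$ on their orthogonal complement.

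Let $\ell:=\lceil J\rceil$ and define an operator $U$ on $W$ by
$$
Ue_i:=\frac1\ell\sum_{(i-1)\ell<j\le i\ell}e_j.
$$
Then $\sqrt\ell\,U$ is an isometry, and $P:=\ell UU^*$ is averaging over blocks. Put $Q:=I-P$ and $\widetilde\Omega:=\ell U\Omega U^*$. The operator $\widetilde\Omega$ is skew-symmetric, and
$$
\|\widetilde\Omega\|\le1,\qquad\widetilde\Omega U=U\Omega,\qquad\|\widetilde\Omega e_j\|\le\ell^{-1/2}.
$$
For $0\le m\le N$ let $k:=\lfloor m/\ell\rfloor$, and let $\widetilde w_m$ be $Uw_k$ with its first $m$ coordinates replaced by zero. This affects only block $k+1$, so $\|\widetilde w_m-Uw_k\|\le\ell^{-1/2}$. With $\theta:=1/600$, define
\begin{gather*}
x_m:=e_1+\hat e_m+Uv_k,\qquad y_m:=\theta e_{m+1}+\widetilde w_m,\\
\Psi(x):=\widetilde\Omega x+\theta Q\N(Q(x-e_1)).
\end{gather*}
The map $\Psi$ is monotone and $2$-Lipschitz. We have $x_m\in\spn\{e_j\}_{j\le m}$, $\|x_m\|\le4$ and $\|y_0\|\le2$, and (ii) holds with $\theta$ in place of $\sigma$. We will rescale at the end.

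Fix $m<n$, and put $k:=\lfloor m/\ell\rfloor$, $l:=\lfloor n/\ell\rfloor$ and $c_{mn}:=\<\widetilde w_m,x_n\>$. Both vectors here have nonnegative coordinates. If $l\le k+1$, then $\ell c_{mn}\ge\ell\<\widetilde w_m,e_n\>\ge a_1=1/2$. If $l\ge k+2$, then
$$
\ell c_{mn}\ge\sum_{j=k+2}^la_{j-k-1}a_{l-j}=1-a_{l-k-1}\ge1/2.
$$
In either case, discarding block $k+1$ shows that $\ell c_{mn}\ge\<w_k,v_l\>-2$. Hence
\begin{equation}\label{cmn}
\ell c_{mn}\ge1/2,\qquad1+\<w_k,v_l\>\le7\ell c_{mn}.
\end{equation}

Write $z_m=-y_m-\Psi(x_m)=-z_m'-\theta z_m''$, where
$$
z_m':=\widetilde w_m+\widetilde\Omega x_m,\qquad z_m'':=e_{m+1}+Q\N(Q\hat e_m).
$$
By skew-symmetry of $\widetilde\Omega$ and the positions of the supports,
\begin{equation}\label{z1}
-\<z_m'-z_n',x_m-x_n\>=c_{mn}.
\end{equation}
Also $\|z_m'-U(w_k+\Omega v_k)\|\le3\ell^{-1/2}$. By Lemma \ref{L6} (which is not needed if $k=l$) and (\ref{cmn}),
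\begin{equation}\label{z2}
\|z_m'-z_n'\|^2\le\frac1\ell\Big(6+\sqrt{6\<w_k,v_l\>}\Big)^2\le\frac{42}\ell\big(1+\<w_k,v_l\>\big)\le294c_{mn}.
\end{equation}

To estimate $z_m''$ we use the norm $\|x\|_\star:=\max(\|x\|_1,\ell\|x\|_\infty)$. We have $\|Px\|_\star\le\|x\|_1$ and $\|Qx\|_\star\le2\|x\|_\star$. By Lemma \ref{L7},
$$
z_m''=Pe_{m+1}+Q\big(\N(\hat e_m-P\hat e_m)-\N(\hat e_m)\big),\qquad\|z_m''\|_\star\le9.
$$
Thus $\|z_m''\|\le9\ell^{-1/2}$. Each $x_i$ is the sum of a vector of $\ell_1$-norm at most $2$ and a vector of $\ell_\infty$-norm at most $2/\ell$. Hence $|\<z_m'',x_i\>|\le36/\ell$ for all $m$ and $i$. By (\ref{cmn}),
\begin{equation}\label{z3}
|\<z_m''-z_n'',x_m-x_n\>|\le288c_{mn},\qquad\|z_m''-z_n''\|^2\le648c_{mn}.
\end{equation}
Combining (\ref{cmn})--(\ref{z3}), we get
$$
\<z_m-z_n,x_m-x_n\>\ge\frac{c_{mn}}2\ge\frac1{4\ell},\qquad\|z_m-z_n\|^2\le300c_{mn}.
$$
Now put $\la:=1/2400$ and replace $x_m$, $y_m$, $\Psi(x)$ by $x_m/4$, $\la y_m$, $\la\Psi(4x)$. The new data satisfy (i)--(iii) with $\sigma=\la\theta$ and $\mu=\la/(16\ell)$, and the new $\Psi$ is $1$-Lipschitz. Since $\ell\le2J$ and $s=p-2$, we obtain (\ref{goal}). \qed

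\medskip
The map $\N$ also produces an infinite run.

\medskip
{\it Proof of Theorem \ref{T4}.} Take $K=1$, so that $H=\R u\oplus W$ and $\D=\{\pm u,\pm e_1,\dots\}$. Let $E$ be the function of Lemma \ref{L4} with $p=\infty$. Put $z:=\sum_{j\ge1}4^{-j}e_j$ and
$$
\Psi(x)_j:=\N(x)_j+4^{-j-1}\<x,e_j\>,\qquad x\in W.
$$
The map $\Psi$ is Lipschitz and strictly monotone, and $\Psi(0)=0$. Define $L:H\to W$ by $L(\xi u+x^\perp):=\xi z+2x^\perp$, and let
$$
F(x):=E'(x)+3L^*\Psi(L(x-u)).
$$
Then $F(u)=0$, conditions {\bf F1(L)} and {\bf F2} hold on $H$, and $F$ is strictly monotone on $W$.

Put $x_0:=-z$ and $x_m:=e_m-\sum_{j>m}4^{-j}e_j$ for $m\ge1$. Direct substitution gives $\Psi(x_m)_j=0$ for $j\le m$, and
$$
-\Psi(x_m)_j=4^{-j}(1+4^{-j-1})\qquad\text{for }j>m,
$$
except that for $m\ge1$ the term $1+4^{-m-1}$ must be added at $j=m+1$. Thus $-\Psi(x_m)$ has nonnegative coordinates. The largest of them, $\tau_m\ge1/4$, occurs only at $j=m+1$.

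The point $G_m:=(x_m+z)/2$ lies in $\spn\{e_j\}_{j\le m}$, has norm at most one, and satisfies $L(G_m-u)=x_m$. Therefore
$$
-F(G_m)=\big(1-3\<z,\Psi(x_m)\>\big)u-6\Psi(x_m).
$$
So $G_m$ solves step (2) on $\spn\{e_j\}_{j\le m}$, and by strict monotonicity it is the only solution. Since $\|z\|_1=1/3$, the coefficient of $u$ lies in $[1,1+\tau_m]$. The coefficient of $e_{m+1}$ is $6\tau_m>1+\tau_m$. Hence the algorithm chooses $\ff_{m+1}=e_{m+1}$ for every $m$, and never chooses $u$. \qed

\end{document}
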